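# The Complexity of MAP Inference Without Evidence in Bayesian Networks Specified Through Boolean Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that MAP inference in Bayesian networks specified with disjunction alone, or with conjunction alone, is $\mathsf{NP}^{\mathsf{PP}}$-complete even when there is no evidence. This answers a question of Mauá, de Campos and Cozman. If every root is true with the same fixed rational probability $p\in(0,1)$, the problem for disjunction is $\mathsf{NP}^{\mathsf{PP}}$-complete for $p<1/2$ and $\mathsf{PP}$-complete for $p\ge 1/2$, already with two layers and two parents per node. We then consider any finite set of Boolean operators and any polynomial-time recognizable set of rational root probabilities in $(0,1)$. We prove that deciding whether the evidence-free MAP value exceeds a given threshold is in $\mathsf P$, $\mathsf{PP}$-complete or $\mathsf{NP}^{\mathsf{PP}}$-complete, and we say which case holds.

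## 1 Introduction

How hard is it to find a maximum a posteriori (MAP) configuration when nothing has been observed? For networks given by probability tables, evidence makes no difference: Park and Darwiche [13] showed that the problem is $\mathsf{NP}^{\mathsf{PP}}$-complete even with depth two and no evidence. But suppose that every non-root node is a logical function of its parents, written in a weak language. An observed disjunction acts as a clause, and many observations act as a conjunction of clauses. So evidence supplies an operator that the language lacks. Does the hardness survive its removal?

The study of MAP by specification language is due to Mauá, de Campos and Cozman [12]. Their main theorem states that MAP is $\mathsf{NP}^{\mathsf{PP}}$-complete for disjunctions with positive evidence. Their construction observes many nodes and uses exponentially small root probabilities. Without evidence they state only $\mathsf{PP}$-hardness, and ask whether the problem is $\mathsf{PP}$-complete or $\mathsf{NP}^{\mathsf{PP}}$-complete.

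Cozman and Mauá [5] later proved that marginal inference is $\mathsf{PP}$-complete for conjunctions and for disjunctions. Akmal and Williams [1] found that the majority problem for 2-CNF formulas is in $\mathsf P$, and that its existential version for 3-CNF formulas is in $\mathsf{NP}$. The MAP reductions of [12] start from these two problems, so we do not rely on them. In a related direction, Watson [17] studied how hard it is to approximate the probability of the likeliest output of a circuit with fair random inputs.

We prove that disjunction alone gives $\mathsf{NP}^{\mathsf{PP}}$-completeness with no evidence and with any fixed rational root probability in $(0,1/2)$. That range is exact: from $1/2$ upwards the problem is $\mathsf{PP}$-complete. We then extend the analysis to every finite set of Boolean operators. Either a MAP configuration is obtained by giving each root its likelier value, or finding one is $\mathsf{NP}^{\mathsf{PP}}$-hard.

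Section 2 fixes notation. Section 3 identifies the cases where the roots can be chosen greedily and proves the result for conjunction and disjunction. Section 4 deals with arbitrary operators, and Section 5 lists open questions.

## 2 MAP without evidence, parameterized by language and bias

We follow the framework of [5; 12]. All variables are Boolean. The roots are independent, and each has a rational probability of being 1. Every other node is defined by an equivalence $X\Leftrightarrow\phi$, where $\phi$ is a formula over its parents.

For a finite set $\mathcal O$ of Boolean operators, $\mathsf{Prop}(\mathcal O)$ is the set of formulas built from $\mathcal O$. Constants count as operators. We say that $\mathcal O$ *expresses* a function if some formula in $\mathsf{Prop}(\mathcal O)$ computes it.

Throughout, $\Pi$ is a nonempty set of rationals in $(0,1)$ whose membership can be tested in polynomial time. A root of probability 0 or 1 is a constant and can be accounted for in $\mathcal O$. The problem $\mathsf{MAP}^0_d(\mathcal O;\Pi)$ is:

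> **Input:** A network specified in $\mathsf{Prop}(\mathcal O)$ with root probabilities in $\Pi$, a set $\mathbf M$ of MAP variables, and a rational $\gamma$.
> **Question:** Is $\max_{\mathbf m}\mathbb P(\mathbf M=\mathbf m)>\gamma$?

The maximum is the *MAP value*, and a maximizer is a *MAP configuration*. The *fiber* of $\mathbf m$ is the set of root assignments that produce $\mathbf m$. With unrestricted root probabilities we obtain the problem $\mathsf{MAP}^0_d(\mathsf{Prop}(\mathcal O))$ of [12].

Multiplying $\mathbb P(\mathbf M=\mathbf m)$ by the denominators of all root probabilities gives a $\#\mathsf P$ function. So testing a given $\mathbf m$ against $\gamma$ is in $\mathsf{PP}$, and all our problems are in $\mathsf{NP}^{\mathsf{PP}}$.

Reductions between decision problems are polynomial-time many-one. Two will be used often.

* *Substitution.* If $\mathcal O$ expresses every operator in $\mathcal O'$ and $\Pi'\subseteq\Pi$, then $\mathsf{MAP}^0_d(\mathcal O';\Pi')$ reduces to $\mathsf{MAP}^0_d(\mathcal O;\Pi)$. Give each subformula its own non-MAP node, then rewrite each operator.
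* *Duality.* Complementing all variables replaces each operator $f$ by its dual $\neg f(\neg x_1,\dots,\neg x_j)$, and each probability $p$ by $1-p$. The MAP value is unchanged.

Our hardness proofs start from the problem $\mathsf{ECOUNT}$:

> **Input:** A circuit of two-input NAND gates with inputs $x\in\{0,1\}^n$ and $y\in\{0,1\}^{n'}$, and an integer $K$ with $1\le K\le 2^{n'}$.
> **Question:** Is $\max_x c(x)\ge K$, where $c(x)$ is the number of $y$ such that the circuit accepts $(x,y)$?

This problem is $\mathsf{NP}^{\mathsf{PP}}$-hard, because it includes E-MAJSAT for unrestricted formulas [10]. With $n=0$ it is $\mathsf{PP}$-hard, because it includes MAJSAT [9].

## 3 Complexity Results

### 3.1 Overview

Call the pair $(\mathcal O,\Pi)$ *greedy* if at least one of the following holds:

* **(a)** every operator in $\mathcal O$ is affine over $\mathrm{GF}(2)$;
* **(b)** every operator in $\mathcal O$ is monotone, $\mathcal O$ does not express $\vee$, and $\Pi\subseteq(0,1/2]$;
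* **(c)** every operator in $\mathcal O$ is monotone, $\mathcal O$ does not express $\wedge$, and $\Pi\subseteq[1/2,1)$.

For a greedy pair the maximization is trivial, and only the evaluation of one probability remains (Theorem 1). This explains why evidence-free MAP can be easier than $\mathsf{NP}^{\mathsf{PP}}$. It also shows that a reduction for conjunction must use biased roots.

Our main result, Theorem 2, shows that any fixed bias towards 1 suffices for conjunction, and any fixed bias towards 0 for disjunction. Theorem 3 deals with parity. Theorem 4 completes the classification: every pair that is not greedy gives an $\mathsf{NP}^{\mathsf{PP}}$-complete problem.

The table gives some examples. Here $\mathrm{maj}$ is the majority of three arguments, $0<p<1/2<q<1$, and the entries other than $\mathsf P$ denote completeness.

| $\mathcal O$ | $\Pi=\{p\}$ | $\Pi=\{1/2\}$ | $\Pi=\{q\}$ | $\Pi=\{p,q\}$ |
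|---|---|---|---|---|
| $\vee$ | $\mathsf{NP}^{\mathsf{PP}}$ | $\mathsf{PP}$ | $\mathsf{PP}$ | $\mathsf{NP}^{\mathsf{PP}}$ |
| $\wedge$ | $\mathsf{PP}$ | $\mathsf{PP}$ | $\mathsf{NP}^{\mathsf{PP}}$ | $\mathsf{NP}^{\mathsf{PP}}$ |
| $\mathrm{maj}$ | $\mathsf{PP}$ | $\mathsf{PP}$ | $\mathsf{PP}$ | $\mathsf{NP}^{\mathsf{PP}}$ |
| $\oplus$ | $\mathsf{PP}$ | $\mathsf P$ | $\mathsf{PP}$ | $\mathsf{PP}$ |
| $\wedge,\vee$ | $\mathsf{NP}^{\mathsf{PP}}$ | $\mathsf{NP}^{\mathsf{PP}}$ | $\mathsf{NP}^{\mathsf{PP}}$ | $\mathsf{NP}^{\mathsf{PP}}$ |

### 3.2 Greedy pairs

Case (a) below is the classical fact that a linear code is at least as probable as any of its cosets; see Sullivan [15]. Case (b) rests on a matching form of the Marica–Schönheim inequality [11], which says that a family of sets has at least as many differences as members. Refinements of this kind belong to the literature on that inequality (see, for instance, [6]). We include a proof of the form we need.

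**Theorem 1.** *Let $(\mathcal O,\Pi)$ be greedy. Give each root a most probable value, breaking ties towards 0 in case (b) and towards 1 in case (c). The resulting values of $\mathbf M$ form a MAP configuration. Consequently $\mathsf{MAP}^0_d(\mathcal O;\Pi)$ is in $\mathsf{PP}$.*

*Proof.* In case (a), write $\mathbf M=Az+b$ over $\mathrm{GF}(2)$, where $z$ is the vector of roots. Let $z^*$ be the chosen assignment and let $e=z+z^*$. The bits of $e$ are independent, with $q_i=\mathbb P(e_i=1)\le1/2$, and $\mathbf M=(Az^*+b)+Ae$. By Fourier inversion,

$$\mathbb P(Ae=u)=2^{-|\mathbf M|}\sum_{v}(-1)^{v\cdot u}\prod_{i:\,(A^{\top}v)_i=1}(1-2q_i).$$

All the products are nonnegative, so $u=0$ is a maximizer.

Now take case (b); case (c) is its dual. Identify a root assignment with the set of roots that equal 1. Each MAP variable is a monotone function $f$ of this set. Constant functions can be discarded, so assume $f(\emptyset)=0$.

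No such $f$ equals 1 on two disjoint sets $S$ and $T$. If it did, substituting $x$ for the roots in $S$ and $y$ for all other roots would express $x\vee y$.

Let $\mathcal Z$ be the fiber containing $\emptyset$, and let $\mathcal F$ be any nonempty fiber. We claim that

$$S,T\in\mathcal F\ \text{ and }\ D\subseteq S\setminus T\quad\Longrightarrow\quad D\in\mathcal Z. \tag{1}$$

Indeed, take any MAP variable $f$. If $f(S)=0$, then $f(D)=0$ by monotonicity. If $f(S)=1$, then $f(T)=1$, and $f(D)=0$ because $D$ and $T$ are disjoint.

Define real matrices $U$ and $V$, indexed by $\mathcal F\times\mathcal Z$ and $\mathcal Z\times\mathcal F$, by

$$U_{S,D}=[D\subseteq S],\qquad V_{D,T}=(-1)^{|D|}\,[D\cap T=\emptyset],$$

where brackets denote indicators. By (1),

$$(UV)_{S,T}=\sum_{D\subseteq S\setminus T}(-1)^{|D|}=[S\subseteq T].$$

When $\mathcal F$ is ordered by cardinality, $UV$ is triangular with unit diagonal. So $U$ has a nonsingular $|\mathcal F|\times|\mathcal F|$ submatrix. A nonzero term in its determinant gives an injection $\iota:\mathcal F\to\mathcal Z$ with $\iota(S)\subseteq S$ for all $S$.

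No root probability exceeds $1/2$, so $\iota(S)$ is at least as probable as $S$. Hence $\mathbb P(\mathcal Z)\ge\mathbb P(\mathcal F)$.

In all cases a MAP configuration is computed in polynomial time, and comparing its probability with $\gamma$ is in $\mathsf{PP}$. $\square$

### 3.3 Conjunction and disjunction

In this section every root has probability $p$, and $\lambda=p/(1-p)$. A root assignment with $j$ ones has *weight* $\lambda^j$. The weight of a configuration is the total weight of its fiber. In a network with $Q$ roots, probability equals weight times $(1-p)^Q$.

To *link* two roots $a$ and $b$ is to add the node $a\wedge b$ and make it a MAP variable. We use the following observation repeatedly.

> $(\star)$ If a link has value 1 in a configuration, both its ends equal 1 throughout the fiber. If a root equals 1 throughout the fiber, every root linked to it is constant on the fiber.

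The first step is a gadget that forces a choice between two equally good options.

**Lemma 1.** *For each rational $p\in(1/2,1)$ there is a network, called a switch, whose non-root nodes are links and whose MAP variables are these links and two disjoint nonempty sets of roots $H_0,H_1$. Say that a configuration is in position $b$ if it sets all of $H_b$ to 1 and all of $H_{1-b}$ to 0. There are rationals $w>0$ and $\rho\in(0,1)$ such that:*

1. *for each $b\in\{0,1\}$, the largest weight of a configuration in position $b$ is $w$;*
2. *every configuration in neither position has weight at most $\rho w$.*

*Proof.* Here $\lambda>1$. Choose $r\ge1$ with $\lambda p^r\le1$, and put $\varepsilon=\lambda(1-p)^r$. Since $(1+\varepsilon)^2>1+2\varepsilon$, there are positive integers $R$ and $s$ with

$$\left(\frac{1+2\varepsilon}{1+\varepsilon}\right)^{R}<\lambda^s<(1+\varepsilon)^R. \tag{2}$$

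Indeed, the lower bound exceeds 1, and for large $R$ the ratio of the two bounds exceeds $\lambda$.

Let $H_0$ and $H_1$ have $s$ roots each, and add $R$ disjoint *cells*. A cell has two roots $a_0,a_1$, and each $a_b$ has $r$ further roots, its *leaves*. Link $a_0$ to $a_1$. Link each $a_b$ to its leaves and to all roots of $H_b$.

Fix the values of $H_0\cup H_1$. Suppose that $h$ of them are 1, and that $j\in\{0,1,2\}$ of the two sets are entirely 0. The weight of a configuration is then $\lambda^h$ times one factor per cell. Normalize these factors by dividing by $(1+\lambda)^r$ for each of the two sets of leaves. Then $a_b$ and its leaves contribute:

* 1, if $a_b=0$ and the leaves are unconstrained;
* $\varepsilon$, if $a_b=1$ and all the leaves are 0;
* at most $\lambda p^r\le1$, if $a_b=1$ and the leaves have prescribed values.

Suppose all links of a cell are 0. Then either $a_0=a_1=0$, or exactly one $a_b$ is 1, which requires its leaves and $H_b$ to be entirely 0. The factor of the cell is $1+j\varepsilon$.

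Suppose instead that some link of the cell is 1. By $(\star)$, some $a_b$ equals 1 throughout the fiber. Its leaves and $a_{1-b}$ are then constant, and if $a_{1-b}=1$ its leaves are constant too. The factor is at most 1.

So the largest normalized weight, given $H_0\cup H_1$, is $\lambda^h(1+j\varepsilon)^R$. In either position it equals $\lambda^s(1+\varepsilon)^R$. In neither position it is one of the following:

* $(1+2\varepsilon)^R$, when $j=2$;
* at most $\lambda^{s-1}(1+\varepsilon)^R$, when $j=1$;
* at most $\lambda^{2s}$, when $j=0$.

By (2), all three are strictly smaller than $\lambda^s(1+\varepsilon)^R$. $\square$

The next proof uses the conflict graph of a circuit [8] and the standard device of replacing vertices by large groups of copies [7]. In addition, a set of *guard* roots takes over the job of the evidence.

**Theorem 2.** *Fix a rational $p\in(0,1)$.*

1. *$\mathsf{MAP}^0_d(\vee;\{p\})$ is $\mathsf{NP}^{\mathsf{PP}}$-complete if $p<1/2$, and $\mathsf{PP}$-complete if $p\ge1/2$.*
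2. *$\mathsf{MAP}^0_d(\wedge;\{p\})$ is $\mathsf{NP}^{\mathsf{PP}}$-complete if $p>1/2$, and $\mathsf{PP}$-complete if $p\le1/2$.*

*Hardness holds even if every non-root node has exactly two parents, both of them roots. In particular, $\mathsf{MAP}^0_d(\mathsf{Prop}(\vee))$ and $\mathsf{MAP}^0_d(\mathsf{Prop}(\wedge))$ are $\mathsf{NP}^{\mathsf{PP}}$-complete.*

*Proof.* By duality it suffices to treat conjunction. Membership follows from Section 2 and Theorem 1(b).

For hardness we reduce from $\mathsf{ECOUNT}$, with $n$ arbitrary if $p>1/2$ and with $n=0$ if $p\le1/2$. In the first case take $w$ and $\rho$ from Lemma 1. In the second no switch is needed, and we put $w=1$ and $\rho=1/2$.

*The conflict graph.* Build a graph $G$ whose vertices are divided into $k$ blocks.

* Each circuit input has a block of two vertices, one for each value. Write $v_{i,b}$ for the vertex that assigns $b$ to $x_i$.
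* Each gate has a block of at most four vertices. They are the assignments to the wires of the gate that agree with its truth table. For the output gate, keep only those with output 1.

Two vertices are adjacent if they disagree on a wire. Each block is a clique, so $G$ has at most $5^k$ independent sets, all of size at most $k$. Those of size $k$ correspond bijectively to the accepted inputs $(x,y)$. Let $N$ be the number of vertices.

Choose $t=O(k)$ such that $\Lambda=(1+\lambda)^t-1$ exceeds $2\cdot5^k$. For $x\in\{0,1\}^n$, let

$$Z(x)=\sum_I\Lambda^{|I|},$$

where $I$ ranges over the nonempty independent sets that contain none of the vertices $v_{i,1-x_i}$. Exactly $c(x)$ of these sets have size $k$. The others contribute at most $5^k\Lambda^{k-1}<\Lambda^k/2$. Hence

$$c(x)\,\Lambda^k\le Z(x)<\left(c(x)+\tfrac12\right)\Lambda^k. \tag{3}$$

*The network.* Put $D=(1+\lambda)^{tN}$. Choose $\ell=O(tN)$ such that $A=(1+\lambda)^\ell$ satisfies

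$$\max(1,\lambda)^{\ell}\,D<A\qquad\text{and}\qquad\rho\,(A+D)<A. \tag{4}$$

This is possible because $\max(1,\lambda)<1+\lambda$ and $\rho<1$ are constants.

The network has a *group* $T_v$ of $t$ roots for each vertex $v$, a set $L$ of $\ell$ guard roots, and $n$ disjoint switches. Add the following *core links*:

* from every root of $T_u$ to every root of $T_v$, for each edge $uv$ of $G$;
* from every guard to every root of every group;
* from every root in the set $H_b$ of switch $i$ to every root of $T_{v_{i,1-b}}$, for all $i$ and $b$.

The MAP variables are the core links and the MAP variables of the switches.

*The MAP value.* Fix a configuration with a nonempty fiber. The only switch roots that meet core links are MAP variables, so their values are fixed. The weight therefore factors as

$$W=w_1\cdots w_n\,W'.$$

Here $w_i\le w$ is the weight of the configuration of switch $i$. The factor $W'$ is the total weight of the assignments to groups and guards that produce the given values of the core links.

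Suppose some core link is 1. Every core link has an end in a group, so by $(\star)$ some group root equals 1 throughout the fiber, and all guards are constant. All assignments to the groups together weigh $D$. Thus $W'\le\max(1,\lambda)^\ell D<A$, and $W<w^nA$.

Suppose now that all core links are 0. The assignments in which every group is entirely 0 leave the guards free, and contribute $A$ to $W'$. In any other assignment all guards are 0. The vertices whose groups contain a 1 then form a nonempty independent set $I$, and none of these groups is linked to a switch root of value 1. There are no further constraints, so each such $I$ contributes $\Lambda^{|I|}$. In particular $W'\le A+D$. There are two cases.

* If some switch is in neither position, then $W\le\rho w^n(A+D)<w^nA$.
* If the switches are in positions $x_1,\dots,x_n$, then $W'=A+Z(x)$. By Lemma 1, the largest weight with these positions is exactly $w^n(A+Z(x))$.

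We conclude that the largest weight of any configuration is

$$w^n\left(A+\max_xZ(x)\right). \tag{5}$$

Let $Q$ be the number of roots, and set

$$\gamma=(1-p)^Q\,w^n\left(A+\left(K-\tfrac12\right)\Lambda^k\right).$$

By (3) and (5), the MAP value exceeds $\gamma$ if and only if $\max_xc(x)\ge K$. Both the network and $\gamma$ can be computed in polynomial time. $\square$

The proof shows something more, which we use later: *every MAP configuration puts the switches in positions $x$ that maximize $c(x)$.*

Allowing evidence can only make the problem harder. So Theorem 2 implies Theorems 5, 6 and 7 of [12], and it settles the question left open there.

## 4 Going beyond conjunction and disjunction

We now allow any finite set of operators. Theorem 2 already covers many of them.

**Lemma 2.** *If $\mathcal O$ expresses $\wedge$, then $\mathsf{MAP}^0_d(\mathcal O;\Pi)$ is $\mathsf{PP}$-hard. It is $\mathsf{NP}^{\mathsf{PP}}$-hard if, in addition, $\Pi$ contains a number above $1/2$ or $\mathcal O$ expresses $\vee$. The dual statements also hold.*

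*Proof.* Only the case where $\mathcal O$ expresses both operators needs an argument beyond Theorem 2 and substitution. Take $p\in\Pi$ and $j$ with $q=1-(1-p)^j>1/2$. In an instance of $\mathsf{MAP}^0_d(\wedge;\{q\})$, redefine each root as the disjunction of $j$ fresh non-MAP roots of probability $p$. The joint distribution of the original variables is unchanged. $\square$

To reach the other languages we must simulate constants without observing anything. The first condition below adapts the weighting variables of Park and Darwiche [13]. An operator is *self-dual* if it equals its dual.

**Lemma 3.** *Let $b\in\{0,1\}$. The problem $\mathsf{MAP}^0_d(\mathcal O\cup\{b\};\Pi)$ reduces to $\mathsf{MAP}^0_d(\mathcal O;\Pi)$ under each of the following conditions.*

1. *$\mathcal O$ expresses a function $h(g,z)$ with this property for some $p\in\Pi$: if the arguments in the tuple $z$ are independent with probability $p$, the likelier value of $h(b,z)$ has probability $\alpha$, that of $h(1-b,z)$ has probability $\beta$, and $\alpha>\beta$.*
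2. *Every operator in $\mathcal O$ is self-dual, and $\Pi=\{1/2\}$.*
3. *Every operator in $\mathcal O$ is affine.*

*In each case, a MAP configuration of the old instance is easily recovered from one of the new instance.*

*Proof.* Replace all occurrences of the constant by one new root $g$, with a fixed probability from $\Pi$, and make $g$ a MAP variable. Let $V_a$ be the largest probability of a configuration of the old set $\mathbf M$ given $g=a$. Then $V_b$ is the old MAP value, and $V_b\ge2^{-|\mathbf M|}$.

Under condition 1, add $r$ further MAP variables of the form $h(g,z)$, each with its own fresh roots $z$ of probability $p$. Given $g$, they are independent of each other and of $\mathbf M$. The new MAP value is

$$\max\left\{\mathbb P(g=b)\,\alpha^rV_b,\ \ \mathbb P(g=1-b)\,\beta^rV_{1-b}\right\}.$$

Choose $r=O(|\mathbf M|+1)$ with $\mathbb P(g=b)\,\alpha^r2^{-|\mathbf M|}>\beta^r$. The first term is then strictly larger, so every MAP configuration has $g=b$ and restricts to an old MAP configuration.

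Under condition 2, complementing all roots, including $g$, preserves probabilities and complements every node. Under condition 3, changing $g$ adds a fixed, efficiently computable vector to $\mathbf M$. In both cases $V_0=V_1$, and the optimal configurations for the two values of $g$ correspond explicitly. The new MAP value is $V_b\max_a\mathbb P(g=a)$.

In all cases the MAP value is multiplied by a known positive rational, and we multiply $\gamma$ by the same number. $\square$

For affine operators, the MAP value is essentially the weight enumerator of a linear code, whose evaluation is known to be hard [16]. A many-one reduction needs control over the number of lightest codewords. We obtain it from the minimum-distance construction of Austrin and Khot [3]. The encoding and the weight estimates below are theirs. We impose the gate equations directly as linear constraints and check that solutions are counted exactly.

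**Lemma 4.** *Given a NAND circuit that accepts $c$ inputs, one can construct in polynomial time an integer $d$ and a binary linear code of length $4d$ with exactly $c$ codewords of Hamming weight $d$ and no nonzero codeword of smaller weight.*

*Proof.* Let the circuit have $r$ wires. We first construct vectors $e_1,\dots,e_\nu\in\mathrm{GF}(2)^r$ such that every nonzero $u$ has $e_i\cdot u=1$ for at least $\delta\nu$ indices $i$, where $\delta=7/16$.

Following [2], take a field $\mathrm{GF}(2^j)$ with $8r\le2^j<16r$, viewed also as a space of bit vectors. For each pair $(\xi,\eta)$ of field elements, use the linear form $u\mapsto\langle\eta,\sum_au_a\xi^{a-1}\rangle$. If $u\ne0$, the sum is nonzero for at least $7/8$ of the $\xi$, and then the form equals 1 for half of the $\eta$. This gives the required vectors, and they necessarily span $\mathrm{GF}(2)^r$. Put $d=\nu^2$.

Consider the linear space of pairs $(\tau,X)$, where $\tau$ is a bit and $X$ is a symmetric $r\times r$ matrix over $\mathrm{GF}(2)$, subject to:

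* $X_{gg}+X_{ab}=\tau$ for each gate with input wires $a,b$ and output wire $g$;
* $X_{oo}=\tau$ for the output wire $o$ of the circuit.

Let $u$ be the diagonal of $X$, and put $s_i=e_i\cdot u$ and $Y_{ij}=e_i^{\top}Xe_j$. Encode $(\tau,X)$ by the $d$ quadruples

$$\left(Y_{ij},\ \ Y_{ij}+s_i,\ \ Y_{ij}+s_j,\ \ Y_{ij}+s_i+s_j+\tau\right),\qquad 1\le i,j\le\nu .$$

The encoding is linear, and our code is its image. We examine the nonzero pairs in three cases.

*Case $\tau=1$.* A quadruple has weight 1 if $Y_{ij}=s_is_j$, and weight 3 otherwise. The total is thus at least $d$. Since the $e_i$ span the space, equality holds exactly when $X=uu^{\top}$. For such $X$ the constraints read $u_g=1+u_au_b$ and $u_o=1$. They say that $u$ lists the wire values of an accepted input.

*Case $\tau=0$ and $u\ne0$.* Every quadruple has even weight, and it is nonzero whenever $s_i=1$ or $s_j=1$. The total weight is at least $2(1-(1-\delta)^2)d>d$.

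*Case $\tau=0$, $u=0$ and $X\ne0$.* Some entry $X_{ab}$ with $a\ne b$ equals 1. The diagonal is zero, so columns $a$ and $b$ of $X$ are linearly independent; call them $v$ and $v'$. For each $i$, either none or exactly two of the bits $e_i\cdot v$, $e_i\cdot v'$, $e_i\cdot(v+v')$ equal 1. Hence $e_i^{\top}X\ne0$ for at least $\frac32\delta\nu$ indices $i$. Each corresponding row of $Y$ has at least $\delta\nu$ ones, and each of these ones gives a quadruple of weight 4. The total weight is at least $6\delta^2d>d$.

So the encoding is injective, and the lightest nonzero codewords are as claimed. $\square$

**Theorem 3.** *Let $\oplus_3$ be the operator $x\oplus y\oplus z$. For each rational $p\in(0,1)$ other than $1/2$, $\mathsf{MAP}^0_d(\oplus_3;\{p\})$ is $\mathsf{PP}$-complete.*

*Proof.* Membership follows from Theorem 1. By Lemma 3(3) we may use the constant 0, and therefore binary $\oplus$.

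Take an instance of $\mathsf{ECOUNT}$ with $n=0$ whose circuit accepts $c$ inputs. Let $\mathcal C$ be the code from Lemma 4. Put $q=\min(p,1-p)$, and choose $t=O(d)$ such that $\theta=(q/(1-q))^t<2^{-4d-1}$.

Create roots $z_{j,1},\dots,z_{j,t}$ for each coordinate $j$ of the code. The MAP variables are the nodes $z_{j,1}\oplus z_{j,i}$ for $i\ge2$, together with the parity checks of $\mathcal C$ applied to $(z_{1,1},\dots,z_{4d,1})$.

By the proof of Theorem 1(a), the MAP value is the probability that all these linear forms vanish on independent bits of probability $q$. This equals $(1-q)^{4dt}S$, where $S=\sum_{v\in\mathcal C}\theta^{|v|}$ and $|v|$ is the Hamming weight. There are at most $2^{4d}$ codewords, so

$$1+c\,\theta^d\le S<1+\left(c+\tfrac12\right)\theta^d.$$

Hence $c\ge K$ if and only if the MAP value exceeds $(1-q)^{4dt}\left(1+(K-\frac12)\theta^d\right)$. $\square$

The last ingredient is Post's classification of the sets of Boolean functions closed under composition [14]. We need three of its consequences.

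* **(P1)** If all operators in $\mathcal O$ are affine and one depends on at least two arguments, then $\mathcal O$ expresses $\oplus_3$.
* **(P2)** If all operators in $\mathcal O$ are monotone and one depends on at least two arguments, then $\mathcal O$ expresses $\wedge$, $\vee$ or $\mathrm{maj}$.
* **(P3)** If $\mathcal O$ contains a non-affine operator and a non-monotone operator, then it expresses one of
$$f_1=x\wedge(y\vee\neg z),\qquad f_2=x\vee(y\wedge\neg z),\qquad f_3=\mathrm{maj}(x,y,\neg z).$$

In the notation of [4], these functions generate $\mathrm L_2$; $\mathrm E_2,\mathrm V_2,\mathrm D_2$; and $\mathrm S_{12},\mathrm S_{02},\mathrm D_1$, respectively.

**Theorem 4.** *Let $\mathcal O$ be a finite set of Boolean operators, and let $\Pi$ be a nonempty, polynomial-time recognizable set of rationals in $(0,1)$. Then $\mathsf{MAP}^0_d(\mathcal O;\Pi)$ is:*

1. *in $\mathsf P$, if every operator depends on at most one argument, or if every operator is affine and $\Pi=\{1/2\}$;*
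2. *$\mathsf{PP}$-complete, if $(\mathcal O,\Pi)$ is greedy and not covered by item 1;*
3. *$\mathsf{NP}^{\mathsf{PP}}$-complete, if $(\mathcal O,\Pi)$ is not greedy.*

*Proof.* *Item 1.* In the first case each MAP variable is a constant, a root or a negated root. The MAP value is the product of the larger probabilities of the roots on which $\mathbf M$ depends. In the second case $\mathbf M=Az+b$ with $z$ uniform, and the MAP value is $2^{-\operatorname{rank}A}$.

The upper bounds in the other two items come from Theorem 1 and Section 2. For the lower bounds we need one calculation. Let $x,y$ be independent with probability $p<1/2$. The likelier value of $x\wedge y$ has probability $1-p^2$. The two values of $x\vee y$ have probabilities $(1-p)^2$ and $2p-p^2$, and both are smaller than $1-p^2$.

Now $\mathrm{maj}(x,y,0)=x\wedge y$ and $\mathrm{maj}(x,y,1)=x\vee y$, and both $\mathrm{maj}$ and $f_3$ are self-dual. Use Lemma 3(1) for $p<1/2$, and Lemma 3(2), applied to the single operator in question, for $p=1/2$. We obtain:

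> $(\dagger)$ If $\Pi$ contains some $p\le1/2$, we may add the constant 0 to $\{\mathrm{maj}\}$ and the constant 1 to $\{f_3\}$. When $p<1/2$ this holds for the whole set $\Pi$; when $p=1/2$ it holds for the set $\{1/2\}$.

*Item 2.* If all operators are affine, then (P1) applies and $\Pi$ contains some $p\ne1/2$. Hardness follows from Theorem 3.

Otherwise, by duality, assume condition (b) and take $p\in\Pi$, so $p\le1/2$. By (P2), $\mathcal O$ expresses $\wedge$ or $\mathrm{maj}$. In the latter case $(\dagger)$ supplies the constant 0, and thus $\wedge$. Lemma 2 gives $\mathsf{PP}$-hardness.

*Item 3, monotone operators.* Since (a) fails, some operator depends on at least two arguments. Since (b) fails, $\mathcal O$ expresses $\vee$ or $\Pi$ contains a number above $1/2$. Since (c) fails, $\mathcal O$ expresses $\wedge$ or $\Pi$ contains a number below $1/2$.

So if $\mathcal O$ expresses $\wedge$ or $\vee$, Lemma 2 or its dual gives $\mathsf{NP}^{\mathsf{PP}}$-hardness. If it expresses neither, then it expresses $\mathrm{maj}$ by (P2), and $\Pi$ contains numbers on both sides of $1/2$. The smaller number supplies the constant 0 by $(\dagger)$, and thus $\wedge$. The larger number then gives hardness by Lemma 2.

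*Item 3, some operator not monotone.* Since (a) fails, (P3) applies. Fix $p\in\Pi$. By substitution, it suffices to treat a single operator $f_i$ with root probability $p$. The operators $f_1$ and $f_2$ are dual and $f_3$ is self-dual. So it suffices to treat $f_1$ for all $p$, and $f_3$ for $p\le1/2$.

We have $f_1(x,y,x)=x\wedge y$, so Lemma 2 settles $f_1$ when $p>1/2$. For $p\le1/2$, note that $f_1(x,y,1)=x\wedge y$ and $f_1(x,y,0)=x$. Their likelier values have probabilities $1-p^2>1-p$, so Lemma 3(1) supplies the constant 1.

For $f_3$ with $p\le1/2$, the constant 1 is supplied by $(\dagger)$.

For both $i=1$ and $i=3$ we now have $f_i(x,y,1)=x\wedge y$ and $f_i(1,y,z)=y\vee\neg z$. The latter gives $y\vee z=y\vee\neg(y\vee\neg z)$. Thus $\wedge$ and $\vee$ are both expressed, and Lemma 2 finishes the proof. $\square$

In applications one often wants the configuration rather than its probability. For that task the intermediate level disappears.

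**Corollary 1.** *Let $\mathcal O$ and $\Pi$ be as in Theorem 4. If $(\mathcal O,\Pi)$ is greedy, a MAP configuration can be found in polynomial time. Otherwise, every language in $\mathsf{NP}^{\mathsf{PP}}$ can be decided in polynomial time with one call to any procedure that returns a MAP configuration for networks specified by $(\mathcal O,\Pi)$.*

*Proof.* The first claim is Theorem 1. For the second, take an instance of $\mathsf{ECOUNT}$. Add an input $x_0$ and one more bit to $y$, and build a circuit whose counts are

$$c'(1,x)=2c(x),\qquad c'(0,x)=2K-1.$$

The second count is obtained by comparing $y$ with a fixed integer. A maximizer of $c'$ has $x_0=1$ exactly when $\max_xc(x)\ge K$.

Every MAP configuration of the network in Theorem 2 displays such a maximizer in its switches. The reductions in item 3 of Theorem 4 consist of substitution, duality, and Lemmas 2 and 3. Each of them lets us recover a MAP configuration of the earlier instance from one of the later instance. $\square$

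## 5 Conclusion

The $\mathsf{NP}^{\mathsf{PP}}$-hardness of MAP for disjunctions does not depend on evidence, nor on extreme probabilities. Any fixed bias of the roots towards 0 is enough, and without such a bias the problem drops to $\mathsf{PP}$. For arbitrary Boolean operators, three conditions describe when the roots can be chosen greedily. Outside these conditions, evidence-free MAP is as hard as it is in general networks.

Several questions remain. Our two-layer networks have roots with many children, and bounding their number may move the critical probability away from $1/2$. We have not classified the complexity of approximating the MAP value. Finally, it would be interesting to know what replaces the greedy conditions for variables with more than two values.
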